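# A SHORT PROOF OF THE SEPARATION AND COMPLETENESS THEOREMS FOR AMP CHAIN GRAPH MODELS

Claude

*Autonomous unpublished manuscript*

Levitz, Perlman and Madigan proved that, in a finite chain graph, p-separation is equivalent to the augmentation criterion of the Andersson–Madigan–Perlman (AMP) Markov property. They also proved that this property is complete, and that almost every nonsingular Gaussian distribution in the model is Markov perfect. We give short proofs of all three theorems by working with walks, which may repeat vertices. The equivalence becomes a cycle of four elementary implications. Both completeness theorems follow from one identity: for suitably normalized Gaussian models with small edge weights, a conditional covariance is a signed sum over open walks. The sign of each term is determined by its monomial, so the series has no cancellation.

*Key words and phrases.* Chain graph, AMP model, p-separation, augmentation, open walk, completeness, faithfulness.

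## 1. Introduction

A graphical Markov model is useful to the extent that its conditional independences (CIs) can be read from its graph. For acyclic directed graphs (ADGs) the theory has three parts. Pearl's d-separation agrees with the moralization criterion (Lauritzen *et al.* (1990)), it misses no valid CI (Geiger and Pearl (1988)), and almost every Gaussian member of the model satisfies no other CI (Spirtes, Glymour and Scheines (1993); cf. Meek (1995)). Levitz, Perlman and Madigan [LPM] (2001) obtained the corresponding results for chain graphs (CGs) under the Markov property of Andersson, Madigan and Perlman [AMP] (2001), with *p-separation* in the role of d-separation.

Most of the work in [LPM] goes into preventing self-intersections. For the equivalence theorem, a shortest path in the augmented graph is expanded into a sequence of vertices of the CG. Nine kinds of coincidence among the inserted vertices are classified, and then 72 local configurations are examined. For completeness, two further minimality arguments extract a singly connected subgraph, on which a covariance determinant is evaluated.

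Peña (2016) proved the equivalence for a larger class of graphs, along the lines of Richardson (2003). His proof also converts a shortest augmented path into a trail. For completeness and strong completeness we know of no proof simpler than the original one.

Here self-intersections are allowed until the last step of the equivalence proof, where they are removed by a single cut. Coincidences among inserted vertices therefore never need to be classified. In the completeness proof self-intersections are not removed at all, and no special subgraph or determinant evaluation is needed.

The individual graphical operations are known. Separation by walks appears in Studený (1998) and Koster (2002). Its AMP form is stated without proof in Remark 3.1 of [LPM], where it is credited to M. Eichler. The passage between walks and trails is proved in Peña (2016, Theorem 2) and Lauritzen and Sadeghi (2018, Lemma 3). The description of augmentation by collider paths, and the rerouting of a collider toward an endpoint, are found in Richardson (2003) and Peña (2016). The saving in Section 4 comes from performing these operations on walks, in an order that requires no disjointness.

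The main new ingredient is the expansion of conditional covariances in Lemma 5.1, together with its sign property. It is a conditional relative of the path rule of Wright (1934). Related work includes the path weights of Jones and West (2005) for undirected graphs, the trek systems of Sullivant, Talaska and Draisma (2010), and the walk algebra of Zhao (2024). We have not found this expansion in the literature.

Sections 2 and 3 contain the definitions. Theorems 4.1, 5.1 and 6.1 give, in full, the results that carry the same numbers in [LPM], and no result of that paper is used. Its linear-time algorithm is not discussed. Graph terminology is collected in the Appendix.

## 2. AMP Markov models

Throughout, $G=(V,E)$ is a finite CG, and $A,B,S$ are disjoint subsets of $V$ with $A,B\neq\emptyset$. We write $ABS$ for their union.

The *extended subgraph* $G[ABS]$ has vertex set $\mathrm{Co}(\mathrm{An}(ABS))$. Its edges are all lines of $G$ within that set and all arrows of $G$ within $\mathrm{An}(ABS)$.

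In a CG $H$, a *triplex* is an induced subgraph $u\to x\leftarrow v$ or $u\to x-v$. A *2-biflag* is a configuration $u\to x-y\leftarrow v$ on four vertices in which $u$ is not adjacent to $y$ and $v$ is not adjacent to $x$. The *augmented graph* $H^a$ is obtained by making each triplex and each 2-biflag complete, and turning all arrows into lines.

**Definition 2.1.** The distribution of $X=(X_v\mid v\in V)$ is *AMP $G$-Markovian* if $X_A\perp\!\!\!\perp X_B\mid X_S$ whenever $S$ separates $A$ and $B$ in $(G[ABS])^a$. It is *Markov perfect* for $G$ if these CIs hold and no others do.

Let $\Theta$ be the set of pairs $\theta=(\beta,\Psi)$ of real $V\times V$ matrices such that

- $\beta_{vu}=0$ unless $u\to v$ in $G$;
- $\Psi$ is symmetric positive definite, and $\Psi_{uv}=0$ for $u\ne v$ unless $u-v$ in $G$.

In terms of the free entries, $\Theta$ is an open subset of a Euclidean space. Since $G$ has no directed cycle, $I-\beta$ is invertible. Let $P_\theta$ be the distribution of the solution of
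$$X=\beta X+\epsilon,\qquad \epsilon\sim\mathcal N(0,\Psi^{-1}).$$
It is a nonsingular Gaussian distribution with precision matrix
$$K=(I-\beta)'\,\Psi\,(I-\beta).\tag{2.1}$$

The map $\theta\mapsto P_\theta$ is a bijection from $\Theta$ onto the centered nonsingular Gaussian AMP $G$-Markovian distributions ([AMP], Section 5). Thus $\Theta$ is the parameter space on which [LPM] define "almost every". We quote this fact only to identify the statement of Theorem 6.1 with theirs; the proofs do not use it.

We do use two standard Gaussian facts (cf. Lauritzen (1996, Appendix C)). With $R=V\setminus S$,
$$c_{ab\cdot S}(\theta):=\mathrm{Cov}(X_a,X_b\mid X_S)=\big((K_{RR})^{-1}\big)_{ab},\qquad a,b\in R,\tag{2.2}$$
and $X_A\perp\!\!\!\perp X_B\mid X_S$ holds iff $c_{ab\cdot S}(\theta)=0$ for all $a\in A$, $b\in B$.

## 3. Active trails and open walks

A *walk* is a sequence $(v_0,\dots,v_n)$ of vertices in which consecutive members are adjacent. Any repetition is allowed, including $v_{i-1}=v_{i+1}$. A *node* is a position in the walk, so one vertex may occur as several nodes.

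An arrow $u\to v$ has its *tail* at $u$ and its *head* at $v$. According to the two edges of the walk that meet there, each interior node has exactly one of the three types in Table 1.

**Table 1.** *Conditions on an interior node $w$.*

| Type of node | $S$-active iff | $S$-open iff |
|---|---|---|
| at least one tail at $w$ | $w\notin S$ | $w\notin S$ |
| two lines: $-\,w\,-$ | $w\notin S$ or $\mathrm{pa}(w)\setminus S\ne\emptyset$ | $w\notin S$ |
| *head-no-tail*: $\to w\leftarrow$, $\to w\,-$, or $-\,w\leftarrow$ | $w\in\mathrm{An}(S)$ | $w\in S$ |

A walk is *$S$-active* (respectively *$S$-open*) if all its interior nodes are. No condition is placed on its endpoints.

**Definition 3.1** ([LPM]). $S$ *p-separates* $A$ and $B$ in $G$ if there is no $S$-active trail between $A$ and $B$.

A node entered through an arrowhead is head-no-tail unless it is left through a tail. This gives the following rule, which applies to a walk read in either direction.

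**(F)** *After traversing an arrow forward, a walk continues along forward arrows until it ends or reaches a head-no-tail node.* (This may happen at once.)

## 4. Equivalence of the two criteria

**Theorem 4.1.** *Let $G$ be a chain graph, let $A,B,S$ be disjoint with $A,B\neq\emptyset$, and put $H=G[ABS]$. The following are equivalent:*

(i) *$G$ has an $S$-active trail between $A$ and $B$;*

(ii) *$G$ has an $S$-open walk from $A$ to $B$;*

(iii) *$H^a$ has a path from $A$ to $B$ that avoids $S$;*

(iv) *$G$ has an $S$-active walk from $A$ to $B$.*

*In particular, $S$ p-separates $A$ and $B$ in $G$ iff $S$ separates them in $(G[ABS])^a$.*

We first restate the definition of augmentation.

**Lemma 4.1.** *Distinct vertices $u,v$ of a chain graph $H$ are adjacent in $H^a$ iff they are joined in $H$ by a walk whose interior nodes are all head-no-tail.*

**Proof.** "Only if" is immediate from the definition of $H^a$. For the converse, assume that $u,v$ are not adjacent in $H$. Two consecutive head-no-tail nodes must be joined by a line, so three cannot occur in a row. If the walk has one interior node, it is a triplex. Otherwise it is $u\to x-y\leftarrow v$. If $u$ is adjacent to $y$, adicyclicity forces $u\to y$, and $u\to y\leftarrow v$ is a triplex. The same applies if $v$ is adjacent to $x$. If neither holds, the walk is a 2-biflag. ∎

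**Proof of Theorem 4.1.** (i) ⇒ (ii). We insert a detour at each node $w$ of the active trail that is not open. If $w\in S$ lies between two lines, replace it by $w\leftarrow d\to w$, where $d\in\mathrm{pa}(w)\setminus S$. If $w\notin S$ is head-no-tail, take a shortest directed path from $w$ to $S$ and replace $w$ by $w\to\cdots\to s\leftarrow\cdots\leftarrow w$. The resulting walk is open.

(ii) ⇒ (iii). By (F), every arrow of an open walk from $A$ to $B$ lies within $\mathrm{An}(ABS)$. Every maximal run of lines in the walk ends at such an arrow or at an endpoint, so it lies within $\mathrm{Co}(\mathrm{An}(ABS))$. Hence the walk lies in $H$. Delete its nodes in $S$, which are exactly its head-no-tail nodes. By Lemma 4.1, consecutive remaining nodes are equal or adjacent in $H^a$. So $A$ and $B$ are connected in $H^a$ outside $S$.

(iii) ⇒ (iv). Replace each edge of the path by a walk given by Lemma 4.1. Since every arrowhead of $H$ is in $\mathrm{An}(ABS)$, we obtain a walk from $A$ to $B$ such that

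(∗) *all head-no-tail nodes are in $\mathrm{An}(ABS)$, and all other nodes are outside $S$.*

Among the walks in $G$ from $A$ to $B$ that satisfy (∗), take one with the fewest head-no-tail nodes. Suppose that one of these nodes, $w$, is not in $\mathrm{An}(S)$. By symmetry we may assume that $w\in\mathrm{An}(A)$. A directed path from $w$ to some $a\in A$, possibly of length zero, must avoid $S$. Replace the part of the walk up to $w$ by $a\leftarrow\cdots\leftarrow w$. This preserves (∗) and lowers the number of head-no-tail nodes, a contradiction. So the chosen walk is active.

(iv) ⇒ (i). Take a shortest active walk $(v_0,\dots,v_n)$ from $A$ to $B$. Its subwalks are active, so no interior node is in $A\cup B$. If it is not a trail, then $v_i=v_j=w$ for some $0<i<j<n$. We obtain a contradiction by showing that the shorter walk
$$(v_0,\dots,v_{i-1},w,v_{j+1},\dots,v_n)$$
is active. Only the merged node $w$ needs checking, and there is one case for each row of Table 1.

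- *It has a tail.* Then $v_i$ or $v_j$ had a tail, so $w\notin S$.
- *It lies between two lines.* If $w\in S$, the active node $v_i$ had no tail, so the next edge was $w-v_{i+1}$ or $w\leftarrow v_{i+1}$. In the first case $\mathrm{pa}(w)\setminus S\neq\emptyset$, because $v_i$ was active. In the second case $v_{i+1}$ was an active interior node with a tail, so $v_{i+1}\in\mathrm{pa}(w)\setminus S$.
- *It is head-no-tail.* By symmetry assume that $v_{i-1}\to w$. Apply (F) to this arrow in the original walk. The run of forward arrows stops no later than $v_j$, since the edge to $v_{j+1}$ has no tail at $w$. It therefore stops at a head-no-tail node, which is in $\mathrm{An}(S)$. Hence $w\in\mathrm{An}(S)$. ∎

## 5. Completeness

**Theorem 5.1.** *If $S$ does not p-separate $A$ and $B$ in the chain graph $G$, then there is a nonsingular Gaussian AMP $G$-Markovian distribution under which $X_A\perp\!\!\!\perp X_B\mid X_S$ fails.*

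The proof rests on a formula for (2.2). Suppose that $\Psi$ has unit diagonal, and write $\Psi=I-\gamma$. Each edge of $G$ then has its own *weight*: $\beta_{vu}$ for $u\to v$, and $\gamma_{uv}$ for $u-v$. Let $U$ be the open cube on which all weights are smaller than $1/|V|$ in absolute value. On $U$ the matrix $\Psi$ is strictly diagonally dominant, so we may regard $U$ as a subset of $\Theta$.

For a walk $\omega$, let $m(\omega)$ be the monomial formed by multiplying its edge weights, with multiplicity. Let $k(\omega)$ be the number of its interior nodes that lie in $S$.

**Lemma 5.1.** *Let $a,b\in V\setminus S$ be distinct. For $\theta\in U$,*
$$c_{ab\cdot S}(\theta)=\sum_{\omega}(-1)^{k(\omega)}m(\omega),\tag{5.1}$$
*where the sum is over all $S$-open walks from $a$ to $b$ and converges absolutely. Moreover, $c_{ab\cdot S}$ vanishes identically on $U$ iff there is no such walk.*

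**Proof.** At most $|V|^n$ walks of length $n$ start at a given vertex, so all sums below converge absolutely on $U$.

For each $v\in V$, sum $(-1)^{k(\omega)}m(\omega)$ over the open walks from $v$ to $b$ that begin with $v\leftarrow$, with $v\,-$, and with $v\to$. Call the three sums $h_v$, $l_v$ and $t_v$. Include in $t_b$ a term $1$ for the walk of length zero. Put
$$(x_v,y_v,z_v)=\begin{cases}(h_v+l_v+t_v,\;\; l_v+t_v,\;\; t_v), & v\notin S,\\[2pt] (0,\;\; -h_v,\;\; -h_v-l_v), & v\in S.\end{cases}\tag{5.2}$$
By Table 1, these are the sums over the continuations available to an open walk that arrives at $v$ by $u\leftarrow v$, by $u-v$, and by $u\to v$, respectively. The minus signs record the visit to $S$. Splitting off the first edge of a walk therefore gives
$$h=\beta x,\qquad l=\gamma y,\qquad t=\beta' z+e_b,$$
where $e_b$ is the unit vector at $b$.

In both rows of (5.2) we have $x_v-y_v=h_v$ and $y_v-z_v=l_v$. Hence $y=(I-\beta)x$ and $z=\Psi y$. By (2.1),
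$$Kx=(I-\beta)'z=z-t+e_b .$$
Now $z=t$ on $R=V\setminus S$, and $x=0$ on $S$. Thus $K_{RR}\,x_R=(e_b)_R$, and (2.2) gives $c_{ab\cdot S}=x_a$. This is (5.1).

For the last assertion, count the edge ends of $\omega$ that lie in $S$, with multiplicity. Since $a,b\notin S$, there are exactly $2k(\omega)$ of them. This count depends only on $m(\omega)$, so *walks with the same monomial have the same sign*. If an open walk exists, the power series (5.1) therefore has a nonzero coefficient, and it cannot vanish throughout $U$. If none exists, the sum is empty. ∎

**Proof of Theorem 5.1.** Every $P_\theta$ with $\theta\in U$ is AMP $G$-Markovian. Indeed, for any triple that satisfies the augmentation criterion, Theorem 4.1 excludes open walks, so all the relevant conditional covariances vanish by (5.1).

For the given triple, Theorem 4.1 provides an $S$-open walk from some $a\in A$ to some $b\in B$. By Lemma 5.1, $c_{ab\cdot S}(\theta)\neq0$ for some $\theta\in U$. This $P_\theta$ has the required properties. ∎

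## 6. Strong completeness

**Theorem 6.1.** *Let $G$ be a chain graph. Then $P_\theta$ is AMP $G$-Markovian for every $\theta\in\Theta$, and is Markov perfect for $G$ for Lebesgue-almost every $\theta\in\Theta$.*

**Proof.** Fix $S$ and distinct $a,b\notin S$. By (2.1) and (2.2), $c_{ab\cdot S}=q/\det K_{RR}$, where the cofactor $q$ is a polynomial in $\theta$ and the denominator is positive on $\Theta$.

Suppose that no $S$-open walk joins $a$ and $b$. Then $q$ vanishes on $U$ by Lemma 5.1. Being a polynomial, it vanishes whenever $\Psi$ has unit diagonal. Any $\theta\in\Theta$ is brought to this form by replacing each $X_v$ with $\Psi_{vv}^{1/2}X_v$, which preserves the CIs and the zero patterns of $\beta$ and $\Psi$. So $c_{ab\cdot S}=0$ on all of $\Theta$. With Theorem 4.1, this proves the first assertion.

Suppose instead that such a walk exists. Then $q$ is a nonzero polynomial by Lemma 5.1, so its zero set is Lebesgue-null (Okamoto (1973)). This is the usual genericity argument, as in Meek (1995) and [LPM].

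Discard these null sets for the finitely many triples $(a,b,S)$. For each remaining $\theta$, the CI $X_A\perp\!\!\!\perp X_B\mid X_S$ holds iff there is no $S$-open walk from $A$ to $B$. By Theorem 4.1, $P_\theta$ is Markov perfect. ∎

**Example 6.1.** Let $G$ be the flag $1\to2-3$, with weight $p$ on the arrow and $r$ on the line. For $S=\emptyset$ there is no open walk from 1 to 3, so $X_1\perp\!\!\!\perp X_3$.

For $S=\{2\}$, an open walk from 1 to 3 first makes any sequence of the excursions $1\to2\leftarrow1$ and $1\to2-3-2\leftarrow1$, whose signed weights are $-p^2$ and $p^2r^2$. It then ends with $1\to2-3$, of signed weight $-pr$. Formula (5.1) gives
$$\mathrm{Cov}(X_1,X_3\mid X_2)=\frac{-pr}{1+p^2-p^2r^2}.$$
This agrees with direct inversion of $K_{RR}=\begin{pmatrix}1+p^2&pr\\ pr&1\end{pmatrix}$.

## Appendix. Graph terminology

Graphs are finite and have no loops. Two distinct vertices are joined by at most one edge, either a line $u-v$ or an arrow $u\to v$. A *chain graph* is *adicyclic*: it has no cycle that contains an arrow and traverses all of its arrows forward.

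The set of *parents* of $v$ is $\mathrm{pa}(v)=\{u\mid u\to v\}$. For $W\subseteq V$, the set $\mathrm{An}(W)$ consists of $W$ and all vertices from which a path of forward arrows leads to $W$. The set $\mathrm{Co}(W)$ consists of $W$ and all vertices joined to $W$ by a path of lines. Both operations always refer to $G$.

A *trail* is a walk with distinct vertices. It is *between $A$ and $B$* if it starts in $A$, ends in $B$, and has no interior vertex in $A\cup B$. A *walk from $A$ to $B$* need only start in $A$ and end in $B$. In an undirected graph, $S$ *separates* $A$ and $B$ if every path from $A$ to $B$ meets $S$.

## References

Andersson, S. A., Madigan, D. and Perlman, M. D. (2001). Alternative Markov properties for chain graphs. *Scand. J. Statist.* **28** 33–85.

Geiger, D. and Pearl, J. (1988). On the logic of causal models. *Proc. Fourth Workshop on Uncertainty in Artificial Intelligence* 136–147.

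Jones, B. and West, M. (2005). Covariance decomposition in undirected Gaussian graphical models. *Biometrika* **92** 779–786.

Koster, J. T. A. (2002). Marginalizing and conditioning in graphical models. *Bernoulli* **8** 817–840.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N. and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks* **20** 491–505.

Lauritzen, S. and Sadeghi, K. (2018). Unifying Markov properties for graphical models. *Ann. Statist.* **46** 2251–2278.

Levitz, M., Perlman, M. D. and Madigan, D. (2001). Separation and completeness properties for AMP chain graph Markov models. *Ann. Statist.* **29** 1751–1784.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *Proc. Eleventh Conference on Uncertainty in Artificial Intelligence*. arXiv:1302.4973.

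Okamoto, M. (1973). Distinctness of the eigenvalues of a quadratic form in a multivariate sample. *Ann. Statist.* **1** 763–765.

Peña, J. M. (2016). Alternative Markov and causal properties for acyclic directed mixed graphs. *Proc. Thirty-Second Conference on Uncertainty in Artificial Intelligence*, with supplement. arXiv:1511.05835.

Richardson, T. (2003). Markov properties for acyclic directed mixed graphs. *Scand. J. Statist.* **30** 145–157.

Spirtes, P., Glymour, C. and Scheines, R. (1993). *Causation, Prediction, and Search*. Springer, New York.

Studený, M. (1998). Bayesian networks from the point of view of chain graphs. *Proc. Fourteenth Conference on Uncertainty in Artificial Intelligence* 496–503.

Sullivant, S., Talaska, K. and Draisma, J. (2010). Trek separation for Gaussian graphical models. *Ann. Statist.* **38** 1665–1685.

Wright, S. (1934). The method of path coefficients. *Ann. Math. Statist.* **5** 161–215.

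Zhao, Q. (2024). A matrix algebra for graphical statistical models. arXiv:2407.15744.
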